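\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lb}{\bar\lambda}
\newcommand{\db}{\bar\delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}\ }

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

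\title{Optimal Couplings between Hawkes Counter Models\\ and Drift Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drift Diffusion Models (DDMs) explain choices and reaction times by the first passage of a Brownian motion. Jaffard, Mezzadri, Reynaud-Bouret and Tanr\'e derived a DDM from a Hawkes network with $n$ spiking neurons per population: if the synaptic kernel is supported in $[0,n^{-1/2}]$, the two models can be coupled so that their hitting times differ by $O((\log n/n)^{3/4})$. We reduce this error to $O(\log n/n)$, the rate known for non-interacting Poisson neurons, and we replace the support condition by a bound on the mean synaptic delay. The same coupling keeps the trajectories within $O(n^{1/4}\sqrt{\log n})$ on bounded time intervals, and no Brownian motion does better. If the input noise of the DDM is passed through the synaptic kernel, the error on the trajectories drops to $O(\log n)$, uniformly over all kernels of given mass. At confidence level $1-1/n$, each of these rates has a matching lower bound. The logarithmic coupling extends to networks with hidden layers and, with one more logarithm, to all subcritical linear Hawkes networks.
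\end{abstract}

\noindent\textbf{Keywords:} Hawkes process, Drift diffusion model, Strong approximation, First passage time

\noindent\textbf{MSC Classification:} 60G55, 60F15, 60G15, 92-10

\section{Introduction}

Decisions are produced by spiking neurons, yet they are usually described by diffusions. In the Drift Diffusion Model (DDM) of \citet{ratcliff}, evidence evolves as a Brownian motion with drift, and a response is given when it reaches a threshold. In counter models \citep{laberge}, evidence is a number of events, which can be read as spikes. How accurately the first description follows from the second is a question of strong approximation.

\citet{jmrt} studied this question for populations of $n$ neurons. For independent Poisson neurons, their Theorem~2.6 couples the two models with errors $O(\log n)$ on the trajectories and $O(\log n/n)$ on the hitting times. Their main result, Theorem~3.6, concerns the Hawkes counter model, a two-layer network that learns its synaptic weights. It requires the synaptic kernel to be supported in $[0,n^{-1/2}]$, and it loses a factor of about $n^{1/4}$ in both estimates.

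Other Gaussian approximations of Hawkes processes address different regimes. \citet{bacry} proved a functional central limit theorem in large time, and rates were obtained by \citet{besancon} and \citet{massat}. \citet{coutin} treat nearly unstable processes. For large populations, strong approximations in the tradition of \citet{kurtz} are available when the dynamics is Markovian, as in \citet{chevallier} for Erlang kernels. For regenerative processes, \citet{mr} and then \citet{bs} reached the logarithmic rate of \citet{kmt}. To our knowledge, no earlier result gives a logarithmic rate uniformly in the kernel, and the bounds of \citet{jmrt} are the best available for their model.

\medskip
The present work determines the exact order of both errors. We compare the network with the Brownian DDM $W$ of \citet{jmrt} and with a filtered DDM $Z$, whose input noise passes through the synaptic kernel. At a fixed confidence level and for $t\ge1$, the rates are as follows.

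\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
 & Kernel & Trajectories at time $t$ & Hitting times\\ \hline
\citet{jmrt}, $W$ & support in $[0,n^{-1/2}]$ & $(nt)^{1/4}\log^{3/4}(nt)$ & $(\log n/n)^{3/4}$\\
Theorem~\ref{th:W}, $W$ & mean delay $\le n^{-1/2}$ & $n^{1/4}\log^{1/2}(nt)+\log(nt)$ & $\log n/n$\\
Theorem~\ref{th:Z}, $Z$ & arbitrary & $\log(nt)$ & $\log n/n$\\ \hline
\end{tabular}
\end{center}

\noindent Theorem~\ref{th:W} also covers longer delays, Theorem~\ref{th:lower} gives matching lower bounds, and Theorem~\ref{th:net} treats general networks.

Two constructions remove the factor $n^{1/4}$. The first replaces a Brownian motion run with a random clock by one run with the mean clock, by reusing its coefficients in a Haar basis adapted to the clock. This idea is due to \citet[Lemma~2.4]{mr}, whose clock is a Poisson process. We bound the error by a Hellinger distance, which lets us treat clocks with dependent increments. The second construction rotates the Gaussian noise so that the discrepancy between $Z$ and $W$ cancels at the hitting times. The rotation depends on the noise itself. To preserve the Gaussian law we use the known fact that divergences of skew-symmetric operators generate measure-preserving flows \citep[see][]{huz}.

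\medskip
Section~\ref{sec:models} defines the models. Section~\ref{sec:couplings} states the couplings and their optimality, and Section~\ref{sec:net} extends the logarithmic coupling to general networks. Appendix~\ref{sec:not} collects the notation, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Hawkes counter and drift diffusion models}\label{sec:models}

\subsection{Framework}

We follow \citet[Section~3.4]{jmrt}. An object with features indexed by a finite set $I$ must be assigned to a category in a finite set $J$, disjoint from $I$. We fix one presentation and condition on the previous ones. The input rates $\gamma^i\ge0$ and the weights $w^{i\to j}\ge0$, which satisfy $\sum_i w^{i\to j}=1$, are then deterministic. Our results therefore apply at every stage of learning.

The synaptic kernel is a function $g\ge0$ on $\R_+$ with mass $\kappa\coloneqq\norm{g}_1\in(0,\infty)$. It may depend on $n$. We set
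\[
G(t)\coloneqq\int_0^t g,\qquad \GG(t)\coloneqq\int_0^tG,\qquad \lb^j\coloneqq\sum_{i\in I}w^{i\to j}\gamma^i,\qquad m^j(t)\coloneqq n\lb^j\GG(t),
\]
and $\lb_{\min}\coloneqq\min_j\lb^j$. The \emph{mean delay} of the kernel is
\[
\delta\coloneqq\frac1\kappa\int_0^\infty s\,g(s)\,ds=\frac1\kappa\int_0^\infty(\kappa-G(s))\,ds\in(0,\infty].
\]
As in \citet{jmrt}, $\Box_{p_1,\dots,p_k}$ stands for a positive constant determined by $p_1,\dots,p_k$, possibly different at each occurrence. For $\alpha\in(0,1)$ we write
\[
\ell(t)\coloneqq\log\frac{(nt+2)(|I|+|J|)}{\alpha},\qquad L\coloneqq\ell(1).
\]

\subsection{The models}

\noindent\textbf{Hawkes counter model.} The input counts $\Pi^i$, $i\in I$, are independent Poisson processes with rates $n\gamma^i$. Given the inputs, the output counts $N^j$, $j\in J$, are independent Poisson processes with intensities
\[
\lambda^j_t\coloneqq\sum_{i\in I}w^{i\to j}\int_0^tg(t-s)\,d\Pi^i_s .
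\]
Conditioning on the inputs gives $\E[N^j_t]=m^j(t)$ and
\begin{equation}\label{eq:cov}
\cov(N^j_t,N^l_s)=n\sum_{i\in I}w^{i\to j}w^{i\to l}\gamma^i\int_0^{t\wedge s}G(t-u)G(s-u)\,du+\one_{j=l}\,m^j(t\wedge s).
\end{equation}

\noindent\textbf{Filtered DDM.} Let $(B^a)_{a\in I\cup J}$ be independent standard Brownian motions. The Gaussian process with the same mean and covariance as $N$ is
\begin{equation}\label{eq:Z}
Z^j_t\coloneqq m^j(t)+\sum_{i\in I}w^{i\to j}\sqrt{n\gamma^i}\int_0^tG(t-s)\,dB^i_s+\int_0^t\sqrt{n\lb^jG(s)}\,dB^j_s .
\end{equation}

\noindent\textbf{Brownian DDM.} Replacing $G$ by $\kappa$ in the noise gives
\begin{equation}\label{eq:W}
W^j_t\coloneqq m^j(t)+\kappa\sum_{i\in I}w^{i\to j}\sqrt{n\gamma^i}\,B^i_t+\sqrt{n\lb^j\kappa}\,B^j_t .
\end{equation}
This is the DDM with correlated noise of \citet{jmrt}, up to one correction. Their statement omits the factor $\kappa$ in front of the input noise, which \eqref{eq:cov} shows to be needed. The two definitions agree when $\kappa=1$.

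\medskip
\noindent\textbf{Decisions.} Fix $\theta>0$. For $F\in\{N,Z,W\}$, the hitting times are $\tau^{F^j}\coloneqq\inf\{t\ge0;\ F^j_t\ge n\theta\}$ and the choice is $\hat\jmath^F\coloneqq\arg\min_j\tau^{F^j}$. The reaction time is $\min_j\tau^{F^j}$ truncated to a fixed interval, so it inherits any bound on the differences of hitting times.

\section{Coupling results}\label{sec:couplings}

\subsection{Coupling between the filtered DDM and the Hawkes counter model}

To compare hitting times, we need the mean evidence to pass the threshold in bounded time.

\begin{assumption}[Horizon($U$)]\label{as:U}
$U\ge1$ and $\lb_{\min}\GG(U)\ge2\theta$.
\end{assumption}

Such a $U$ exists whenever $\lb_{\min}>0$. Since $\GG(t)\ge\kappa(t-\delta)$, the value $U=1+2\theta/(\kappa\lb_{\min})$ works for all kernels with $\delta\le1$.

\begin{theorem}\label{th:Z}
For every $n\ge1$ and every kernel $g$, there is a coupling of $N$ and $Z$ such that, for every $\alpha\in(0,1)$, the following statements hold simultaneously with probability at least $1-\alpha$.
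\begin{enumerate}
\item For all $j\in J$ and $t\ge0$,
\[
|N^j_t-Z^j_t|\le\Box_{\kappa,\norm\gamma_\infty}\,\ell(t).
\]
\item If Assumption~\ref{as:U} holds and $n\ge\Box_{\kappa,\norm\gamma_\infty,\theta,U}\,L$, then
\[
\max_{j\in J}|\tau^{N^j}-\tau^{Z^j}|\le\Box_{\kappa,\norm\gamma_\infty,\theta,U}\,\frac Ln .
\]
\end{enumerate}
\end{theorem}

Thus interacting neurons are as close to a Gaussian process as independent ones. The kernel enters the first bound only through its mass. It can be fixed or shrink at any speed, and it needs neither regularity nor moments.

\subsection{Coupling between the Brownian DDM and the Hawkes counter model}

Our main result concerns the Brownian DDM itself.

\begin{theorem}\label{th:W}
Assume $\delta\le1$ and $\lb_{\min}>0$, and let $\Box$ depend on $\kappa,\norm\gamma_\infty,\lb_{\min},\theta$ and $|J|$. Let $\alpha\in(0,1)$ and $n\ge\Box L$. There is a coupling of $N$ and $W$ such that the following statements hold simultaneously with probability at least $1-\alpha$.
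\begin{enumerate}
\item For all $j\in J$ and $t\ge0$,
\[
|N^j_t-W^j_t|\le\Box\Big(\sqrt{n\delta\,\ell(t\vee1)}+\ell(t\vee1)\Big).
\]
\item The hitting times satisfy
\[
\max_{j\in J}|\tau^{N^j}-\tau^{W^j}|\le\Box\Big(\delta\sqrt{\frac Ln}+\frac Ln\Big).
\]
\end{enumerate}
In the same coupling, $\P(\hat\jmath^N\ne\hat\jmath^W)\le\alpha+\Box(\delta\sqrt L+L/\sqrt n)$.
\end{theorem}

Under the hypothesis of \citet{jmrt} we have $\delta\le n^{-1/2}$, so the hitting times differ by $O(\log n/n)$. This does not follow from the first bound: the drift is of order $n$, so an error $n^{1/4}$ on the trajectories would normally cause an error $n^{-3/4}$ on the hitting times. Our coupling makes the trajectories much closer when they cross the threshold than at a typical time.

The bound on the choices needs no gap between the drifts, so it applies early in learning, when the drifts are nearly tied. For $\delta\le n^{-1/2}$ and $\alpha=1/n$, the two models disagree with probability $O(\log n/\sqrt n)$.

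\begin{remark}\label{rem:J}
The constants of \citet{jmrt} do not depend on $|J|$. Our proof also provides a simpler coupling with this property. It satisfies the first bound with $\ell(t)$ in place of $\ell(t\vee1)$, and its error on the hitting times is $\Box(\sqrt{\delta L/n}+L/n)$.
\end{remark}

\subsection{Optimality of the rates}

\begin{theorem}\label{th:lower}
Fix $\gamma$, $w$, $\theta$, a category $j$ with $\lb^j>0$, a kernel $g_0$ supported in $[0,1]$ and $\rho\in(0,1)$. Let $g(t)=n^\rho g_0(n^\rho t)$, so that $\delta$ is proportional to $n^{-\rho}$. There is $c>0$ such that the following holds for every sequence of couplings, as $n\to\infty$.
\begin{enumerate}
\item Let $W'_t=f_n(t)+s_nB_t$, where $f_n$ is any deterministic function, $s_n\ge0$ and $B$ is a standard Brownian motion. Then
\[
\P\Big(\sup_{t\le1}|N^j_t-W'_t|\ge c\sqrt{n\delta\log n}\Big)\to1 .
\]
\item $\P\big(\sup_{t\le1}|N^j_t-Z^j_t|\ge c\log n\big)\to1$.
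\item For $n$ large enough,
\[
\P\Big(\tau^{W^j}-\tau^{N^j}\ge c\Big(\delta\sqrt{\tfrac{\log n}n}+\tfrac{\log n}n\Big)\Big)\ge n^{-3/4},
\qquad
\P\Big(\tau^{Z^j}-\tau^{N^j}\ge c\,\tfrac{\log n}n\Big)\ge n^{-3/4}.
\]
\end{enumerate}
\end{theorem}

For $\alpha=1/n$, the four numbered bounds of Theorems~\ref{th:Z} and~\ref{th:W} therefore have the right order in $n$. The bounds on the trajectories are also optimal for fixed $\alpha$; we do not claim this for the hitting times. The case $\rho=1/2$ is the setting of \citet{jmrt}. There, the power $n^{1/4}$ on the trajectories cannot be avoided by any Brownian motion, whatever its drift and variance.

\section{Hidden layers and recurrent connections}\label{sec:net}

\citet{jmrt} suggest extending their coupling to other networks. Let $V$ be a finite set of populations, and let $(N^v)_{v\in V}$ be the linear Hawkes process with empty past and intensities
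\[
\lambda^v_t=n\gamma^v+\sum_{u\in V}\int_{[0,t)}g^{u\to v}(t-s)\,dN^u_s ,
\]
where $\gamma^v\ge0$ and the $g^{u\to v}\ge0$ are integrable. Let $\mathsf K\coloneqq(\norm{g^{u\to v}}_1)_{u,v}$ and $m^v(t)\coloneqq\E[N^v_t]$. The filtered DDM is now the continuous solution of
\begin{equation}\label{eq:volterra}
Z^v_t=n\gamma^vt+\sum_{u\in V}\int_0^tg^{u\to v}(t-s)Z^u_s\,ds+\beta^v_{m^v(t)},
\end{equation}
where the $\beta^v$ are independent standard Brownian motions.

\begin{theorem}\label{th:net}
Assume that $\mathsf K$ has spectral radius less than $1$. For every $n\ge1$, there is a coupling of $N$ and $Z$ such that, for all $T\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\max_{v\in V}\sup_{t\le T}|N^v_t-Z^v_t|\le\Box_{\mathsf K,\gamma}\Big(\log\frac{nT+2}\alpha\Big)^p .
\]
Here $p=1$ if the network has no directed cycle, and $p=2$ otherwise.
\end{theorem}

The assumption on $\mathsf K$ is automatic for feedforward networks of any depth. Again, only the masses of the kernels enter the constant.

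\section{Conclusion}

When synaptic delays are at most of order $n^{-1/2}$, the Brownian DDM reproduces the reaction times of the Hawkes counter model as accurately as those of independent Poisson neurons. Its remaining error on the trajectories comes from the memory of the synapses, and filtering the noise removes it. We leave open whether $p=1$ holds for recurrent networks, and whether the constants in the second bound of Theorem~\ref{th:W} can be made independent of $|J|$.

\appendix

\section{Table of notations}\label{sec:not}

\begin{center}
\begin{tabular}{|l|l|}\hline
Notation & Description\\ \hline
$I$, $J$, $n$ & features, categories, size of each population\\
$\gamma^i$, $w^{i\to j}$, $\lb^j$ & input rates, synaptic weights, weighted input rate\\
$g$, $G$, $\GG$ & synaptic kernel and its first two primitives\\
$\kappa$, $\delta$ & mass and mean delay of $g$\\
$N$, $Z$, $W$ & Hawkes counter model, filtered DDM, Brownian DDM\\
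$m^j$ & common mean of $N^j$, $Z^j$ and $W^j$\\
$n\theta$, $\tau^{F^j}$, $\hat\jmath^F$ & threshold, hitting times and choice of the model $F$\\
$U$ & horizon of Assumption~\ref{as:U}\\
$\ell(t)$, $L$ & $\log((nt+2)(|I|+|J|)/\alpha)$ and its value at $t=1$\\ \hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

We use freely that two couplings with a common marginal can be glued along that marginal. The first two lemmas are classical.

\begin{lemma}\label{lem:kmt}
There exist a rate one Poisson process $\pi$ and a standard Brownian motion $B$ such that, for every $x\ge1$, with probability at least $1-e^{-x}$,
\[
|\pi_t-t-B_t|\le\Box(\log(t+2)+x)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
The theorem of \citet{kmt}, in the form of \citet[Chapter~7, Section~5]{ek}, gives a pair $(\pi,B)$ and constants $a,b,d>0$ with $\P(\sup_{t\le T}|\pi_t-t-B_t|>a\log T+y)\le be^{-dy}$ for all $T\ge1$ and $y>0$. Take $T=2^p$ and $y=\Box(p+x)$, and sum over $p\ge0$.
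\end{proof}

\begin{lemma}\label{lem:osc}
Let $X$ be a centered continuous Gaussian process on an interval of length $h$, with $\var(X_t-X_s)\le a|t-s|$. For $x\ge1$, we have $\P(\sup_{s,t}|X_t-X_s|>4\sqrt{ahx})\le e^{-x}$.
\end{lemma}

\begin{proof}
By the Sudakov--Fernique comparison with Brownian motion, the supremum has mean at most $2\sqrt{ah}$. By the Borell--TIS inequality, it exceeds its mean by $\sqrt{2ahx}$ with probability at most $e^{-x}$ \citep[Chapter~2]{at}.
\end{proof}

\begin{definition}
Let $b>0$. A \emph{$b$-clock} is a continuous nondecreasing process $\Lambda$, with $\Lambda_0=0$ and finite mean $m(t)=\E[\Lambda_t]$, such that
\[
\log\E\exp\Big(\int f\,d\Lambda-\int f\,dm\Big)\le b\int f^2\,dm
\]
for every compactly supported step function $f$ with $|f|\le1/b$.
\end{definition}

For an interval $S$ of length $|S|$, we write $\Lambda(S)$ for the increment of $\Lambda$ over $S$, and we set $\eps(S)\coloneqq\big|\sqrt{\Lambda(S)}-\sqrt{|S|}\big|$.

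\begin{lemma}\label{lem:hel}
Let $\Lambda$ be a $b$-clock with $m(t)=t$, and let $S_1,\dots,S_q$ be disjoint bounded intervals of positive length. For $x>0$, with probability at least $1-e^{-x}$, we have $\sum_l\eps(S_l)^2\le\Box_b(q+x)$.
\end{lemma}

\begin{proof}
Let $\nu_l\in\mathbb Z$ be $\sqrt{\Lambda(S_l)}-\sqrt{|S_l|}$ rounded towards zero. Fix $k\in\mathbb Z^q$ and let
\[
f\coloneqq\frac1{2b}\sum_l\frac{k_l}{\sqrt{|S_l|}\vee|k_l|}\one_{S_l},
\qquad\text{so that}\qquad |f|\le\frac1{2b},\quad b\int f^2\le\frac{|k|^2}{4b}.
\]
On $\{\nu=k\}$, if $k_l\neq0$, then $\Lambda(S_l)-|S_l|$ has the sign of $k_l$, and its modulus is
\[
\eps(S_l)\big(\sqrt{\Lambda(S_l)}+\sqrt{|S_l|}\big)\ge|k_l|\big(\sqrt{|S_l|}\vee|k_l|\big).
\]
Hence $\int f\,d\Lambda-\int f\,dm\ge|k|^2/(2b)$ on this event, and Markov's inequality gives $\P(\nu=k)\le e^{-|k|^2/(4b)}$. It follows that $\E[e^{|\nu|^2/(8b)}]\le(\sum_{p\in\mathbb Z}e^{-p^2/(8b)})^q$. We conclude by Markov's inequality again, since $\sum_l\eps(S_l)^2\le2|\nu|^2+2q$.
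\end{proof}

The next result is our first main tool. Its construction adapts Lemma~2.4 of \citet{mr}.

\begin{proposition}\label{prop:cox}
Let $\Lambda$ be a $b$-clock, measurable with respect to a $\sigma$-algebra $\mathcal F$, whose mean $m$ is either zero or unbounded. Using auxiliary randomness independent of $\mathcal F$, one can construct $N$ and $\beta$ with the following properties. Given $\mathcal F$, the process $N$ is Poisson with mean function $\Lambda$, and $\beta$ is a standard Brownian motion. For every $x\ge1$, with probability at least $1-e^{-x}$,
\[
|N_t-\Lambda_t-\beta_{m(t)}|\le\Box_b\big(\log(m(t)+2)+x\big)\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}
The case $m=0$ is trivial. Otherwise, $m$ is continuous, and almost surely $\Lambda$ is constant on each interval where $m$ is constant. After the time change $v\mapsto\inf\{t;\ m(t)\ge v\}$, we may assume $m(t)=t$. Take $(\pi,B)$ from Lemma~\ref{lem:kmt}, independent of $\mathcal F$, and set $N_t\coloneqq\pi_{\Lambda_t}$ and $X_t\coloneqq B_{\Lambda_t}$.

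\step{Construction of $\beta$.} Call \emph{blocks} the intervals $(0,1]$ and $(2^p,2^{p+1}]$, $p\ge0$. For a block $Q$, let $\xi^*_Q\coloneqq X(Q)/\sqrt{\Lambda(Q)}$. For a dyadic interval $Q$ of length at least $2$ contained in a block, with left and right halves $Q^-$ and $Q^+$, let
\[
\xi_Q\coloneqq\frac{\Lambda(Q^+)X(Q^-)-\Lambda(Q^-)X(Q^+)}{\sqrt{\Lambda(Q^-)\Lambda(Q^+)\Lambda(Q)}} .
\]
When a denominator vanishes, we use a fresh standard Gaussian variable instead. The Haar functions of the measure $d\Lambda$ are orthonormal, so given $\mathcal F$ all these variables are independent standard Gaussians. With the convention $0/0=0$, the values of $X$ at the integers are recovered from $X(Q)=\sqrt{\Lambda(Q)}\,\xi_Q^*$ on blocks and from
\[
X(Q^-)=\frac{\Lambda(Q^-)}{\Lambda(Q)}X(Q)+\sqrt{\frac{\Lambda(Q^-)\Lambda(Q^+)}{\Lambda(Q)}}\,\xi_Q .
\]
Define $\beta$ at the integers by the same formulas and the same Gaussian variables, with Lebesgue measure in place of $\Lambda$. Fill the unit intervals with independent Brownian bridges. Given $\mathcal F$, the process $\beta$ is a standard Brownian motion.

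\step{Conditional variance of $X_k-\beta_k$.} Fix an integer $k\ge1$. Let $Q_0\supset\dots\supset Q_p=(k-1,k]$ be the dyadic intervals containing $k$, starting from its block, and let $s_l\coloneqq|Q_l|=2^{p-l}$. The intervals $S_l\coloneqq Q_l\setminus Q_{l+1}$, $l<p$, and $S_p\coloneqq Q_p$ partition $Q_0$. Let $P_l$ be $Q_{l+1}\cap(0,k]$ if $Q_{l+1}=Q_l^-$, and $Q_{l+1}\setminus(0,k]$ otherwise. It is a union of intervals $S_i$ with $i>l$. Computing conditional covariances gives
\[
X_k=\sum_{Q}\sqrt{\Lambda(Q)}\,\xi_Q^*+\psi_*\,\xi^*_{Q_0}+\sum_{l<p}\psi_l\,\xi_{Q_l},
\]
where $Q$ runs over the blocks preceding $Q_0$ and
\[
\psi_*=\frac{\Lambda(Q_0\cap(0,k])}{\sqrt{\Lambda(Q_0)}},\qquad
\psi_l=\frac{\Lambda(P_l)\sqrt{\Lambda(S_l)}}{\sqrt{\Lambda(Q_{l+1})\Lambda(Q_l)}} .
\]
The same expansion holds for $\beta_k$, with coefficients $\sqrt{|Q|}$, $\bar\psi_*$ and $\bar\psi_l$ computed from Lebesgue measure. Set
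\[
\eps_l\coloneqq\eps(S_l),\qquad H\coloneqq\sum_{l\le p}\eps_l^2,\qquad D_l\coloneqq\sum_{i\ge l}\big|\Lambda(S_i)-|S_i|\big|,\qquad \zeta_l\coloneqq\frac{D_l}{\sqrt{s_l}}\wedge\sqrt{s_l}.
\]
Since $D_l\le2\sum_{i\ge l}\eps_i\sqrt{s_i}+H$, we have
\[
\zeta_l\le2\sum_{i\ge l}2^{-(i-l)/2}\eps_i+\Big(\frac H{\sqrt{s_l}}\wedge\sqrt{s_l}\Big).
\]
Young's convolution inequality and the bound $\sum_l\min(H^2/s_l,s_l)\le4H$ then give $\sum_l\zeta_l^2\le\Box H$.

Suppose $D_l\le s_l/4$. The four masses in $\psi_l$ are within $D_l$ of the corresponding lengths, and those under a square root lie in $[s_l/4,5s_l/4]$. The mean value theorem gives $|\psi_l-\bar\psi_l|\le\Box D_l/\sqrt{s_l}=\Box\zeta_l$. Suppose instead $D_l>s_l/4$. Then $\sqrt{s_l}\le4\zeta_l$, and both coefficients lie in $[0,\sqrt{s_l}+\eps_l]$ because $\psi_l\le\sqrt{\Lambda(S_l)}$. In both cases,
\[
|\psi_l-\bar\psi_l|\le\Box\zeta_l+\eps_l .
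\]
The same two cases, with $\psi_*\le\sqrt{\Lambda(Q_0)}\le\sqrt{s_0}+\sqrt H$, give $|\psi_*-\bar\psi_*|\le\Box\zeta_0+\sqrt H$. Therefore, given $\mathcal F$, the variable $X_k-\beta_k$ is centered Gaussian with variance
\[
V_k\le\sum_Q\eps(Q)^2+\Box\sum_{l\le p}\eps(S_l)^2 .
\]
The right-hand side involves at most $2\log_2k+2$ disjoint deterministic intervals.

\step{Conclusion.} Let $x_k\coloneqq x+5\log(k+2)$. By Lemmas~\ref{lem:osc} and~\ref{lem:hel}, the Gaussian tail bound and a union bound, with probability at least $1-e^{-x}/2$ we have, for all $k\ge1$,
\[
V_k\le\Box_bx_k,\quad |X_k-\beta_k|\le\Box\sqrt{V_kx_k},\quad \Lambda_k-\Lambda_{k-1}\le\Box_bx_k,\quad\Lambda_k\le\Box_b(k+x_k),
\]
and the oscillation of $\beta$ on $[k-1,k]$ is at most $4\sqrt{x_k}$. Intersect this event with that of Lemma~\ref{lem:kmt} at level $x+1$. Then $M\coloneqq N-\Lambda$ satisfies $|M_k-\beta_k|\le\Box_bx_k$ for all $k$. For $t\in[k-1,k]$, the monotonicity of $N$ and $\Lambda$ gives
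\[
M_{k-1}-(\Lambda_k-\Lambda_{k-1})\le M_t\le M_k+(\Lambda_k-\Lambda_{k-1}),
\]
which extends the bound to all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:Z}}\label{sec:proofZ}

\step{Trajectories.} In this step, $\Box$ depends on $\kappa$ and $\norm\gamma_\infty$. Construct independent pairs $(\Pi^i,B^i)$ by rescaling Lemma~\ref{lem:kmt}, and let $\mathcal F$ be the $\sigma$-algebra they generate. The compensator of $N^j$ is
\[
\Lambda^j_t=\sum_iw^{i\to j}\int_0^tg(t-s)\Pi^i_s\,ds .
\]
We claim that it is a $\kappa$-clock. Let $|f|\le1/\kappa$ and $\tilde f(s)\coloneqq\int_0^\infty f(s+u)g(u)\,du$. Then $|\tilde f|\le1$ and $\int f\,d\Lambda^j=\sum_iw^{i\to j}\int\tilde f\,d\Pi^i$. By the exponential formula for Poisson processes, the inequality $e^y-1-y\le y^2$ for $|y|\le1$, and the Cauchy--Schwarz inequality,
\begin{align*}
\log\E\exp\Big(\int f\,d\Lambda^j-\int f\,dm^j\Big)&\le\sum_in\gamma^i(w^{i\to j})^2\int_0^\infty\tilde f(s)^2\,ds\\
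&\le n\lb^j\kappa\int_0^\infty\!\!\int_0^\infty f(s+u)^2g(u)\,du\,ds=\kappa\int f^2\,dm^j .
\end{align*}

Apply Proposition~\ref{prop:cox} to each $\Lambda^j$, with independent auxiliary randomness. Then $N$ is the Hawkes counter model, and the $\beta^j$ are independent Brownian motions, independent of $\mathcal F$. By integration by parts,
\[
Z^j_t\coloneqq m^j(t)+\sum_iw^{i\to j}\sqrt{n\gamma^i}\int_0^tg(t-s)B^i_s\,ds+\beta^j_{m^j(t)}
\]
has the law \eqref{eq:Z}. Moreover,
\[
N^j_t-Z^j_t=\big(N^j_t-\Lambda^j_t-\beta^j_{m^j(t)}\big)+\sum_iw^{i\to j}\int_0^tg(t-s)\big(\Pi^i_s-n\gamma^is-\sqrt{n\gamma^i}B^i_s\big)\,ds .
\]
Use Proposition~\ref{prop:cox} and Lemma~\ref{lem:kmt} with $x=\log(4(|I|+|J|)/\alpha)$. Since $\sum_iw^{i\to j}=1$, the first statement holds on an event $\Omega_1$ of probability at least $1-\alpha/4$.

\step{Hilbert space notation.} Let $\mathcal H\coloneqq L^2(\R_+;\R^{I\cup J})$. For $f\in\mathcal H$, write $B(f)\coloneqq\sum_a\int f_a\,dB^a$, and let $\norm f_p$ be the $L^p$ norm of the Euclidean length of $f$. Let $z^j_t\in\mathcal H$ have coordinates
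\[
w^{i\to j}\sqrt{n\gamma^i}\,G(t-s)\one_{s\le t}\quad\text{at }i\in I,\qquad \sqrt{n\lb^jG(s)}\,\one_{s\le t}\quad\text{at }j,
\]
and zero elsewhere. Define $y^j_t$ in the same way with $G$ replaced by $\kappa$. Then \eqref{eq:Z} and \eqref{eq:W} read $m^j(t)+B(z^j_t)$ and $m^j(t)+B(y^j_t)$. By gluing, we may assume that the process just coupled with $N$ is $Z^j_t=m^j(t)+B(z^j_t)$.

For $f\in\{y,z\}$ and all $s,t\ge0$, we have
\begin{equation}\label{eq:norms}
\norm{f^j_t}_\infty\le\Box\sqrt n,\qquad\norm{f^j_t-f^j_s}_1\le\Box\sqrt n\,|t-s|,\qquad\norm{y^j_t-z^j_t}_1\le\Box\sqrt n\,\delta ,
\end{equation}
where $\Box$ depends on $\kappa$ and $\norm\gamma_\infty$. The second bound holds because $G$ is nondecreasing and $\GG$ is $\kappa$-Lipschitz. The third follows from the definition of $\delta$ and from $\sqrt\kappa-\sqrt G\le(\kappa-G)/\sqrt\kappa$. Inner products will be bounded by $|\ip f{f'}|\le\norm f_\infty\norm{f'}_1$. In particular, the increments of $Z^j$ and $W^j$ over $[s,t]$ have variance at most $\Box n(t-s)$.

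\step{Smoothing.} From now on Assumption~\ref{as:U} holds, and $\Box$ may also depend on $\theta$ and $U$. Let
\[
R\coloneqq C_1\sqrt L,\qquad h\coloneqq C_2L/n,\qquad \db\coloneqq(\delta\wedge1)\vee n^{-1}.
\]
We choose $C_1\ge1$ first, then $C_2\ge1$, and finally the constant in the condition $n\ge\Box L$. In particular, we may assume $h\le1/2$.

Given a function $F$ on $\R_+$ with $F(0)=0$, extend it by zero, interpolate it linearly on the grid $h\mathbb Z$, and convolve the result with a smooth probability density supported in $(-h,h)$. Call this smooth function $\widehat F$. The value $\widehat F(t)$ is a convex combination of the values of $F$ at grid points within $2h$ of $t$. The derivative $\widehat F'(t)$ is a convex combination of the slopes of $F$ between consecutive such points. Since $m^j$ is $\Box n$-Lipschitz, Lemma~\ref{lem:osc} applied to each grid cell gives
\begin{equation}\label{eq:smooth}
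\P\Big(\max_j\sup_{[0,U]}|F^j-\widehat{F^j}|\le\Box L\Big)\ge1-\frac\alpha8\qquad\text{for }F\in\{Z,W\}.
\end{equation}

Let $\mathcal V$ be the set of vectors
\[
\frac{f^j_t}{\sqrt n},\qquad\frac{f^j_t-f^j_{t-h}}{\sqrt{nh}},\qquad\frac{y^j_t-z^j_t}{\sqrt{n\db}},\qquad f\in\{y,z\},\ j\in J,\ t\in h\mathbb Z\cap(0,U+2h].
\]
Then $|\mathcal V|\le\Box n|J|$. By \eqref{eq:norms}, every $v\in\mathcal V$ satisfies $\norm v_2\le\Box$ and $\norm v_\infty\le\Box\sqrt n$. These constants do not depend on $C_1$ or $C_2$. Let $E\subset\mathcal H$ be the span of $\mathcal V$, and for $\omega\in E$ let $|\omega|_*\coloneqq\max_{v\in\mathcal V}|\ip v\omega|$. This is a norm on $E$. We fix $C_1$ so that a standard Gaussian vector $\omega$ of the Euclidean space $E$ satisfies
\begin{equation}\label{eq:R}
\P(|\omega|_*\ge R-1)\le\frac\alpha{8n}.
\end{equation}
For $u\in[0,1]$, $t\in[0,U]$ and $\omega\in E$, define
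\[
r^j_t\coloneqq\widehat{y^j}(t)-\widehat{z^j}(t),\qquad k^j_{u,t}\coloneqq\widehat{z^j}(t)+u\,r^j_t,\qquad Y^j(u,t,\omega)\coloneqq\widehat{m^j}(t)+\ip{k^j_{u,t}}\omega .
\]
As $u$ goes from $0$ to $1$, the function $Y$ interpolates between the two smoothed DDMs. Let $\mathcal O\coloneqq\{|\omega|_*<2R\}$, and let $a_j\in(0,U)$ be defined by $m^j(a_j)=n\theta/2$.

\begin{lemma}\label{lem:root}
Let $u\in[0,1]$ and $\omega\in\mathcal O$. Then $n\theta/(8U)\le\partial_tY^j\le\Box n$ on $[a_j,U]$. The equation $Y^j(u,t,\omega)=n\theta$ has a unique solution $t=\sigma_j(u,\omega)$ in $[0,U]$, which lies in $(a_j,U)$ and is smooth in $(u,\omega)$. If a function $F$ satisfies $\sup_{[0,U]}|F-Y^j(u,\cdot,\omega)|\le\epsilon<n\theta/4$, then its hitting time of $n\theta$ is within $8U\epsilon/(n\theta)$ of $\sigma_j(u,\omega)$.
\end{lemma}

\begin{proof}
The time derivative of $\ip{k^j_{u,t}}\omega$ has modulus at most $2R\sqrt{n/h}=2C_1n/\sqrt{C_2}$. We fix $C_2$ so that this is at most $n\theta/(8U)$. For $n\ge\Box L$, we have $m^j(a_j-2h)\ge n\theta/4$. As $m^j$ is convex and $m^j(0)=0$, its slope after time $a_j-2h$ is at least $n\theta/(4U)$. This proves the bounds on $\partial_tY^j$.

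Next, $|Y^j-m^j|\le\Box nh+2R\sqrt n\le n\theta/4$ for $n\ge\Box L$. Thus $Y^j\le3n\theta/4$ on $[0,a_j]$, and $Y^j\ge7n\theta/4$ at time $U$. Existence and uniqueness follow, and the implicit function theorem gives smoothness. Finally, the hitting time of $F$ lies between the times at which $Y^j$ equals $n\theta-\epsilon$ and $n\theta+\epsilon$.
\end{proof}

\step{Hitting times.} Let $\omega_0\in E$ be defined by $\ip v{\omega_0}=B(v)$ for all $v\in E$. It is a standard Gaussian vector, and $\widehat{Z^j}=Y^j(0,\cdot,\omega_0)$ on $[0,U]$. Let $\Omega_2$ be the event in \eqref{eq:smooth} for $Z$. On $\Omega_1\cap\Omega_2\cap\{\omega_0\in\mathcal O\}$, both $N^j$ and $Z^j$ are within $\Box L$ of $\widehat{Z^j}$ on $[0,U]$. Lemma~\ref{lem:root} gives, for all $j$,
\begin{equation}\label{eq:tauN}
|\tau^{N^j}-\sigma_j(0,\omega_0)|+|\tau^{Z^j}-\sigma_j(0,\omega_0)|\le\Box L/n .
\end{equation}
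This event has probability at least $1-\alpha$, which ends the proof.\qed

\subsection{Proof of Theorem~\ref{th:W}}

We keep the construction of Section~\ref{sec:proofZ}, with $U=1+2\theta/(\kappa\lb_{\min})$. The constants may now depend on $|J|$. We will move $\omega_0$ along a flow $(\omega_u)_{u\in[0,1]}$ that preserves its law and keeps $\sigma_j(u,\omega_u)$ almost constant.

\step{A skew-symmetric operator.} Let $u\in[0,1]$ and $\mathbf t=(t_j)\in\prod_j[a_j,U]$. Write $k^j\coloneqq k^j_{u,t_j}$, $r^j\coloneqq r^j_{t_j}$ and $\partial_l\coloneqq\partial/\partial t_l$. By \eqref{eq:norms},
\begin{equation}\label{eq:kr}
\norm{k^j}_\infty+\norm{k^j}_1+\norm{\partial_lk^j}_1+\norm{\partial_lr^j}_1\le\Box\sqrt n,\qquad\norm{r^j}_1\le\Box\sqrt n\,\db .
\end{equation}
Let $\Gamma\coloneqq(\ip{k^j}{k^l})_{j,l}$. Coordinate $j$ of $k^l$ vanishes for $l\ne j$. Coordinate $j$ of $k^j$ is at least $\sqrt{n\lb^jG(s)}\,\one_{s\le a_j-2h}$, a function of squared norm $m^j(a_j-2h)\ge n\theta/4$. Hence all eigenvalues of $\Gamma$ are at least $n\theta/4$. The vectors $e^j\coloneqq\sum_l(\Gamma^{-1})_{jl}k^l$ satisfy $\ip{e^j}{k^l}=\one_{j=l}$. The entries of $\partial_l\Gamma$ are bounded by $\Box n$, so those of $\Gamma^{-1}$ and $\partial_l\Gamma^{-1}$ are bounded by $\Box/n$. Therefore
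\begin{equation}\label{eq:e}
\norm{e^j}_1+\norm{\partial_le^j}_1\le\Box/\sqrt n .
\end{equation}
Define a skew-symmetric operator on $E$ by
\[
A(u,\mathbf t)\,v\coloneqq\sum_{j\in J}\big(\ip{e^j}v\,r^j-\ip{r^j}v\,e^j\big).
\]
By \eqref{eq:kr} and \eqref{eq:e}, for bounded $f\in\mathcal H$ and $v\in E$,
\begin{equation}\label{eq:dA}
|\ip f{(\partial_lA)v}|\le\Box\norm f_\infty\norm v_\infty .
\end{equation}

\step{A flow preserving the Gaussian law.} Let $\chi$ be a smooth function with compact support in $\mathcal O$, equal to $1$ on a neighborhood of $\{|\omega|_*\le R\}$. Let $\tilde A(u,\omega)\coloneqq\chi(\omega)A(u,\sigma(u,\omega))$, extended by zero outside $\mathcal O$. In an orthonormal basis of $E$, set
\[
X(u,\omega)\coloneqq\tilde A\omega-\dv\tilde A,\qquad(\dv\tilde A)_p\coloneqq\sum_q\frac{\partial\tilde A_{pq}}{\partial\omega_q}.
\]
The field $X$ is smooth and compactly supported, so the equation $\frac d{du}\omega_u=X(u,\omega_u)$, started at $\omega_0$, has a solution on $[0,1]$. If $\varphi$ is the standard Gaussian density on $E$, then $\varphi X_p=-\sum_q\partial(\varphi\tilde A_{pq})/\partial\omega_q$. Skew-symmetry gives $\dv(\varphi X)=0$. By Liouville's theorem, every $\omega_u$ is a standard Gaussian vector.

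The vector $\omega_1$ is a function of $\omega_0$, so it is independent of the restriction of $B$ to $E^\perp$. Therefore $B'(f)\coloneqq B(f)+\ip f{\omega_1-\omega_0}$ has the same law as $B$. We define the coupling by
\[
W^j_t\coloneqq m^j(t)+B'(y^j_t).
\]
This process has the law \eqref{eq:W}, and $\widehat{W^j}=Y^j(1,\cdot,\omega_1)$ on $[0,U]$.

\step{Bounds on the field.} Suppose $|\omega|_*\le R$, and take $\mathbf t=\sigma(u,\omega)$. By the definition of $\mathcal V$, we have $|\ip{k^j}\omega|\le R\sqrt n$ and $|\ip{r^j}\omega|\le R\sqrt{n\db}$. Hence
\begin{equation}\label{eq:omega}
|\ip{e^j}\omega|\le\Box\sqrt{L/n},\qquad|\ip{r^j}\omega|\le\Box\sqrt{n\db L}.
\end{equation}
Implicit differentiation gives $\nabla_\omega\sigma_l=-k^l/\partial_tY^l$, so $\norm{\nabla_\omega\sigma_l}_\infty\le\Box/\sqrt n$. By the chain rule, $\dv\tilde A=\sum_l(\partial_lA)\nabla_\omega\sigma_l$. Thus \eqref{eq:dA} yields
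\begin{equation}\label{eq:div}
|\ip f{\dv\tilde A}|\le\Box\norm f_\infty/\sqrt n .
\end{equation}
Combining \eqref{eq:kr}, \eqref{eq:e}, \eqref{eq:omega} and \eqref{eq:div}, and using $1/n\le\db\le1$, we get
\begin{equation}\label{eq:X}
|\ip fX|\le\Box\norm f_\infty\Big(\db\sqrt L+\sqrt{\db L}+n^{-1/2}\Big)\le\Box\norm f_\infty\sqrt{\db L}.
\end{equation}
For $f=k^l$, the middle term is known exactly, because $\ip{k^l}{e^j}=\one_{j=l}$. This gives the key cancellation:
\begin{equation}\label{eq:cancel}
\big|\ip{r^l}\omega+\ip{k^l}X\big|=\Big|\sum_j\ip{e^j}\omega\ip{k^l}{r^j}-\ip{k^l}{\dv\tilde A}\Big|\le\Box\big(\db\sqrt{nL}+1\big).
\end{equation}

\step{The flow stays in $\{|\omega|_*\le R\}$.} Let $\Omega_3$ be the event that $|\omega_{p/n}|_*<R-1$ for $p=0,\dots,n$. By \eqref{eq:R}, $\P(\Omega_3)\ge1-\alpha/4$. While $|\omega_u|_*\le R$, the bound \eqref{eq:X} gives $|\ip vX|\le\Box\sqrt{nL}\le n$ for every $v\in\mathcal V$. So on $\Omega_3$, the norm $|\omega_u|_*$ cannot reach $R$ between $p/n$ and $(p+1)/n$. Hence \eqref{eq:X} and \eqref{eq:cancel} hold along the whole flow.

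\step{Hitting times.} Differentiating the identity $Y^l(u,\sigma_l(u,\omega_u),\omega_u)=n\theta$ gives
\[
\partial_tY^l\cdot\frac d{du}\sigma_l(u,\omega_u)=-\ip{r^l}{\omega_u}-\ip{k^l}{X(u,\omega_u)} .
\]
On $\Omega_3$, Lemma~\ref{lem:root} and \eqref{eq:cancel} imply
\[
|\sigma_l(1,\omega_1)-\sigma_l(0,\omega_0)|\le\Box\big(\db\sqrt{L/n}+1/n\big).
\]
Let $\Omega_4$ be the event in \eqref{eq:smooth} for $W$. On $\Omega_3\cap\Omega_4$, Lemma~\ref{lem:root} gives $|\tau^{W^l}-\sigma_l(1,\omega_1)|\le\Box L/n$. Together with \eqref{eq:tauN}, this shows that on $\Omega_1\cap\dots\cap\Omega_4$, both $\tau^{N^l}$ and $\tau^{W^l}$ are within
\[
\epsilon\coloneqq\Box\big(\delta\sqrt{L/n}+L/n\big)
\]
of $\sigma_l(0,\omega_0)$, for every $l$. This is the second statement.

\step{Trajectories.} We have
\[
W^j_t-Z^j_t=B(y^j_t-z^j_t)+\int_0^1\ip{y^j_t}{X(u,\omega_u)}\,du .
\]
On $\Omega_3$, the integral is bounded by $\Box\sqrt{n\db L}$ for all $t\ge0$, by \eqref{eq:norms} and \eqref{eq:X}. The first term has variance at most $\Box n\delta$. Apply the Gaussian tail bound at each time $p/n$, $p\ge0$, and Lemma~\ref{lem:osc} on $[p/n,(p+1)/n]$, both at level $x=\Box\ell(p/n)$. Summing over $p$ and $j$, we obtain an event $\Omega_5$ of probability at least $1-\alpha/4$ on which
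\begin{equation}\label{eq:sync}
|B(y^j_t-z^j_t)|\le\Box_{\kappa,\norm\gamma_\infty}\sqrt{(n\delta+1)\,\ell(t)}\qquad\text{for all }j\text{ and }t .
\end{equation}
The first statement follows on $\Omega_1\cap\dots\cap\Omega_5$, an event of probability at least $1-\alpha$.

To obtain Remark~\ref{rem:J}, omit the flow and drive $W$ by $B$ itself. Then use \eqref{eq:sync}, \eqref{eq:tauN} and Lemma~\ref{lem:root} with $u=0$.

\step{Choices.} On $\Omega_1\cap\dots\cap\Omega_4$, the choices coincide unless $|\sigma_j(0,\omega_0)-\sigma_l(0,\omega_0)|\le2\epsilon$ for some $j\ne l$. Fix such a pair. Keep only coordinate $j$ of $z^j_{a_j-2h}$, project the resulting vector onto $E$, and normalize it to a unit vector $v$. Then $\ip{k^l_{0,t}}v=0$ for all $t$, and $\ip{k^j_{0,t}}v\ge\sqrt{n\theta}/2$ for $t\ge a_j$.

A line with direction $v$ meets the convex set $\mathcal O$ in an interval. Along this interval, $\sigma_l(0,\cdot)$ is constant, while $\sigma_j(0,\cdot)$ decreases at speed at least $\Box/\sqrt n$. The component of $\omega_0$ along $v$ is standard Gaussian and independent of the orthogonal component. Hence
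\[
\P\big(\omega_0\in\mathcal O,\ |\sigma_j(0,\omega_0)-\sigma_l(0,\omega_0)|\le2\epsilon\big)\le\Box\sqrt n\,\epsilon .
\]
Summing over the pairs ends the proof.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

The first two parts compare extreme increments, in the spirit of \citet{bartfai}. The third uses Cram\'er's tilting method and the Berry--Esseen theorem \citep[Chapter~XVI]{feller}.

We drop the index $j$. The constants $\Box$ and $c>0$ depend on the fixed data, and $n$ is large. Set $\eta\coloneqq n^{-\rho}$, $\nu\coloneqq\kappa\lb^j>0$ and $q\coloneqq\sum_i(w^{i\to j})^2\gamma^i>0$. For $t\ge\eta$ we have $m(t)=n\nu(t-\delta)$.

\step{First statement.} Let $r_n\coloneqq\sqrt{n\eta\log n}$. Since $\log n=o(r_n)$, Theorem~\ref{th:Z} allows us to replace $N$ by $Z$. Take two independent copies of the pair $(Z,W')$, subtract them and divide by $\sqrt2$. This removes the drifts, multiplies the bound on the distance by $\sqrt2$, and at worst squares its probability. It therefore suffices to treat an arbitrary coupling of $Z-m$ and $s_nB$.

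Fix $a>0$, and consider the intervals $[t_k,t_k+a\eta]\subset[0,1]$, where $t_k=k(a+1)\eta$ and $k\ge1$. Their number is of order $n^\rho$. The increments of $Z-m$ over these intervals use the noise on the non-overlapping intervals $[t_k-\eta,t_k+a\eta]$, so they are independent. Their variance is $na\eta\,v(a)$, where
\[
v(a)\coloneqq\nu+\frac qa\int_\R\big(G_0(s+a)-G_0(s)\big)^2ds,\qquad G_0(s)\coloneqq\int_0^{s\vee0}g_0 .
\]
We have $0<v(a)-\nu\le q\kappa\sup_s(G_0(s+a)-G_0(s))$, and the upper bound tends to $0$ with $a$. So we can fix $a_1,a_2$ with $d\coloneqq|\sqrt{v(a_1)}-\sqrt{v(a_2)}|>0$.

The maximum of $p$ independent standard Gaussians is $\sqrt{2\log p}\,(1+o_\P(1))$. After division by $\sqrt{2\rho a}\,r_n$, the largest increment is thus $\sqrt{v(a)}+o_\P(1)$ for $Z-m$, and $(s_n/\sqrt n)(1+o_\P(1))$ for $s_nB$. For each $n$, some $a\in\{a_1,a_2\}$ satisfies $|s_n/\sqrt n-\sqrt{v(a)}|\ge d/2$. For this $a$, the normalized maxima differ by at least $d/4$ with probability tending to $1$. The claim follows, since the largest increments of two functions differ by at most twice their uniform distance.

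\step{Second statement.} Let $D\coloneqq(\log n)/10$. Place in $[1/2,1]$ a number of order $n/\log n$ of disjoint intervals of length $D/(n\nu)$. On each of them, the drift in \eqref{eq:Z} contributes $D$. The input noise has variance at most $\Box D$, so it exceeds $D$ with probability $o(1)$. By Markov's inequality, with probability tending to $1$, it is at most $D$ on at least half of the intervals.

The increments of the last term of \eqref{eq:Z} are independent of each other and of the input noise. They are centered Gaussians of variance $D$, so each is below $-3D$ with probability at least $n^{-1/2}$. With probability tending to $1$, the process $Z$ therefore decreases by at least $D$ over some interval. As $N$ is nondecreasing, $\sup_{[0,1]}|N-Z|\ge D/2$.

\step{Third statement: the tail of $\tau^N$.} Let $\Phi$ be the standard normal distribution function and $x\coloneqq\sqrt{(\log n)/2}$. By continuity, we can choose $t=t_n\to\theta/\nu$ such that $m(t)-n\theta=x\varsigma$, where $\varsigma^2\coloneqq\var N_t$ is of order $n$.

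Each input spike produces a Poisson number of output spikes before time $t$, with mean at most $\kappa$. So $N_t$ is compound Poisson. Its L\'evy measure is carried by the positive integers, has first moment $m(t)$, and has fourth moment at most $\Box n$. Consequently $K(s)\coloneqq\log\E[e^{-s(N_t-m(t))}]$ satisfies
\[
K(0)=K'(0)=0,\quad K''(0)=\varsigma^2,\quad K'''(0)\le-m(t),\quad |K'''|+|K''''|\le\Box n\ \text{ on }\R_+ .
\]
Let $s$ solve $K'(s)=x\varsigma$. Taylor's formula gives $s\sqrt{K''(s)}=x+O(x^2/\sqrt n)$. Since $s$ minimizes $u\mapsto K(u)-ux\varsigma$, it also gives
\[
K(s)-sx\varsigma\le K(x/\varsigma)-x^2\le-x^2/2-cx^3/\sqrt n .
\]
Under the law $\tilde\P$ tilted by $e^{-sN_t}$, the variable $N_t$ has mean $n\theta$ and variance $K''(s)$, and
\[
\P(\tau^N>t)=\P(N_t<n\theta)=e^{K(s)-sx\varsigma}\,\tilde\E\big[e^{s(N_t-n\theta)}\one_{N_t<n\theta}\big].
\]
Under $\tilde\P$, the variable $N_t$ is a sum of $n$ i.i.d.\ compound Poisson variables with variance bounded below and third moment bounded above. The function of $N_t$ in the expectation has total variation $2$. By the Berry--Esseen theorem, the expectation equals $\Psi(s\sqrt{K''(s)})+O(n^{-1/2})$, where $\Psi(u)\coloneqq e^{u^2/2}\Phi(-u)$. Since $|\Psi'(u)|\le u^{-2}$ and $\Psi(x)\ge c/x$, we obtain
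\begin{equation}\label{eq:tailN}
\P(\tau^N>t)\le\Phi(-x)-c\,x^2e^{-x^2/2}/\sqrt n .
\end{equation}

\step{Third statement: the Gaussian tail.} Let $F\in\{Z,W\}$. Set $\Delta\coloneqq(\log n)/n$ if $F=Z$, and $\Delta\coloneqq(\log n)/n+\delta\sqrt{(\log n)/n}$ if $F=W$. Let $t'\coloneqq t+\epsilon\Delta$, with $\epsilon\in(0,1)$ to be chosen. For $u\le t'$, Gaussian regression gives
\[
F_u-F_{t'}=m(u)-m(t')+b(u)\big(F_{t'}-m(t')\big)+\tilde F_u .
\]
Here $\tilde F$ is centered Gaussian, independent of $F_{t'}$, and $\tilde F_{t'}=0$. By \eqref{eq:norms}, $|b(u)|\le\Box(t'-u)$ and $\var(\tilde F_u-\tilde F_{u'})\le\Box n|u-u'|$. By convexity, $m(t')-m(u)\ge n\nu(t'-u)/2$. So on the event $\{|F_{t'}-m(t')|\le n^{2/3}\}$,
\[
\sup_{u\le t'}F_u\le F_{t'}+\Xi,\qquad\Xi\coloneqq\sup_{u\le t'}\big(\tilde F_u-n\nu(t'-u)/4\big)\ge0 .
\]
Lemma~\ref{lem:osc} on the intervals $[t'-k/n,t']\cap\R_+$ gives $\P(\Xi>y)\le\sum_{k\ge1}\Box e^{-c(y+k)}$ for $y\ge1$. Hence $\E[\Xi]\le\Box$.

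Let $x'\coloneqq(m(t')-n\theta)/\sqrt{\var F_{t'}}$. Then $x'=x+o(1/x)$, so the density of $F_{t'}$ is at most $\Box e^{-x^2/2}/\sqrt n$ on $(-\infty,n\theta]$. As $\Xi$ is independent of $F_{t'}$,
\begin{equation}\label{eq:tailF}
\P(\tau^F>t')\ge\P(F_{t'}+\Xi<n\theta)-e^{-cn^{1/3}}\ge\Phi(-x')-\Box e^{-x^2/2}/\sqrt n .
\end{equation}
We have $m(t')-n\theta=x\varsigma+\epsilon n\nu\Delta$, while $\var Z_{t'}\ge\varsigma^2$ and $\var W_{t'}\ge\varsigma^2+n\nu\delta$. For $F=W$, this gives
\[
x'\le\frac{x(1+\Box\epsilon\delta)+\Box\epsilon x^2/\sqrt n}{1+c\delta}.
\]
So in both cases $x'\le x+\Box\epsilon x^2/\sqrt n$ when $\epsilon$ is small. Recall that $e^{-x^2/2}=n^{-1/4}$. By \eqref{eq:tailN} and \eqref{eq:tailF}, every coupling satisfies
\[
\P(\tau^F-\tau^N>\epsilon\Delta)\ge\P(\tau^F>t')-\P(\tau^N>t)\ge\big(cx^2-\Box\epsilon x^2-\Box\big)n^{-3/4}.
\]
For a small fixed $\epsilon$, the bracket tends to infinity.\qed

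\subsection{Proof of Theorem~\ref{th:net}}

Here $\Box$ depends on $\mathsf K$ and $\gamma$. Following \citet{ho}, we write $N^v=\sum_{k\ge0}N^{v,k}$ as a sum of generations. Given the earlier generations, the $N^{v,k}$, $v\in V$, are independent Poisson processes with mean functions
\[
\Lambda^{v,0}_t=n\gamma^vt,\qquad\Lambda^{v,k}_t=\sum_u\int_0^tg^{u\to v}(t-s)N^{u,k-1}_s\,ds\quad(k\ge1).
\]
Choose $\varrho\in(0,1)$ such that the entries of $\mathsf K^r$ are at most $a_r\coloneqq\Box\varrho^r$, and let $A\coloneqq\sum_{r\ge1}a_r$. The mean $m^{v,k}$ of $\Lambda^{v,k}$ is convex, hence zero or unbounded, and $m^{v,k}(T)\le\Box nT\varrho^k$.

\step{Each $\Lambda^{v,k}$ is a $2A$-clock.} View $N^k$ and $\Lambda^k$ as measures on $V\times\R_+$, and let
\[
\mathsf Tf(u,s)\coloneqq\sum_{u'\in V}\int_0^\infty f(u',s+y)\,g^{u\to u'}(y)\,dy,
\qquad\text{so that}\qquad\Lambda^{k+1}(f)=N^k(\mathsf Tf).
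\]
Let $\phi_a(y)\coloneqq y/(1-ay)$. Then $\phi_a\circ\phi_{a'}=\phi_{a+a'}$, and $(e^{ay}-1)/a\le\phi_a(y)$ when $ay<1$. Let $f$ be a compactly supported step function on $\{v\}\times\R_+$ with $|f|\le1/(2A)$. Set $f_0\coloneqq f$ and $f_r\coloneqq\phi_{a_1+\dots+a_r}(f)$, and note that $a_rf_{r-1}<1$.

On functions supported in $\{v\}\times\R_+$, the operator $\mathsf T^r$ integrates against a measure of mass at most $a_r$. Jensen's inequality gives
\[
e^{\mathsf T^rf_{r-1}}-1\le\mathsf T^r\big((e^{a_rf_{r-1}}-1)/a_r\big)\le\mathsf T^rf_r .
\]
By the exponential formula for Poisson processes, for $1\le r\le k$,
\[
\E\exp\Lambda^{k-r+1}(\mathsf T^{r-1}f_{r-1})=\E\exp\Lambda^{k-r}\big(e^{\mathsf T^rf_{r-1}}-1\big)\le\E\exp\Lambda^{k-r}(\mathsf T^rf_r).
\]
Iterating, we get $\log\E\exp\Lambda^k(f)\le\Lambda^0(\mathsf T^kf_k)=\int f_k\,dm^{v,k}$. The claim follows because $f_k\le f+2Af^2$.

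\step{Summing over the generations.} Construct the generations successively with Proposition~\ref{prop:cox}, taking for $\mathcal F$ everything built in the earlier generations. This produces independent Brownian motions $\beta^{v,k}$. The processes $\sum_k\beta^{v,k}_{m^{v,k}(t)}$ are independent continuous Gaussian martingales with variances $m^v(t)$. We use them as the noise in \eqref{eq:volterra}. With $\Delta^{v,k}_t\coloneqq N^{v,k}_t-\Lambda^{v,k}_t-\beta^{v,k}_{m^{v,k}(t)}$, we have
\[
N^v_t-Z^v_t=\sum_u\int_0^tg^{u\to v}(t-s)(N^u_s-Z^u_s)\,ds+\sum_k\Delta^{v,k}_t .
\]
Take suprema over $[0,T]$ and iterate. Since $\sum_r\mathsf K^r$ converges,
\[
\max_v\sup_{[0,T]}|N^v-Z^v|\le\Box\sum_{v,k}\sup_{[0,T]}|\Delta^{v,k}| .
\]
Let $x\coloneqq\log((nT+2)/\alpha)$ and $k_0\coloneqq\lceil\Box x\rceil$. We have $\E\sup_{[0,T]}|\Delta^{v,k}|\le2m^{v,k}(T)+2\sqrt{m^{v,k}(T)}$. By Markov's inequality, the terms with $k>k_0$ sum to at most $1$ with probability at least $1-\alpha/2$. By Proposition~\ref{prop:cox} and a union bound, all terms with $k\le k_0$ are at most $\Box x$ with probability at least $1-\alpha/2$. This gives the bound $\Box x^2$. If the network has no directed cycle, at most $|V|$ generations are nonempty, and the bound becomes $\Box x$.\qed

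\end{document}
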